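\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem*{question}{Main Question}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\En}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Solve}{\mathsf{Solve}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Guarded ZeroLock: Optimal Convergence of Decoupled Training
with and without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decoupled training splits a model into $K$ chunks and updates each chunk with
its own local objective. For the ZeroLock algorithm, Dai et al.\ bound the
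time-averaged squared local gradient by $\tilde\cO(1/\sqrt T)$. Their proof
needs a stability assumption, under which an upstream update can raise
downstream objectives only to second order. We remove this assumption and
determine the optimal rate for bounded, smooth, Lipschitz-coupled local
objectives. The rate is $\Theta(T^{-b_K})$, where $b_1=1/2$, $b_2=4/9$ and
$b_K=1/3+b_{K-2}/6$, so the exponent exceeds $2/5$ at every depth. It is
attained by Guarded ZeroLock, which runs ZeroLock and switches to a nested
update schedule when a scalar test fails. If stability does hold, the same
algorithm attains $\cO(1/\sqrt T)$ with no logarithmic factor. Matching lower
bounds hold for all randomized stochastic-gradient algorithms, including those
that share all local gradients among chunks.
\end{abstract}

\section{Introduction}
Pipeline training places consecutive chunks of a large model on different
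devices. Under backpropagation (BP), a chunk cannot be updated until gradients
return from the later chunks. ZeroLock, proposed by Dai et al.~\cite{zerolock},
avoids this wait by giving every chunk a local objective. Let $\cR_t$ be the
sum of these objectives, with inputs and targets fixed at their values in
iteration $t$. The main theorem of that work~\cite[Theorem~1]{zerolock} states
that
\begin{equation}\label{eq:metric}
\mathcal G_T\triangleq\frac1T\sum_{t=0}^{T-1}\E\|\nabla\cR_t(\omega^t)\|^2
\end{equation}
is $\tilde\cO(1/\sqrt T)$. This guarantee has two limitations:
\begin{itemize}
\item \textbf{Assumed Stability:} An upstream step of length $\eta$ generally
changes a downstream objective by order $\eta$. The proof needs the increase to
be $\cO(\eta^2)$ and obtains this from~\cite[Assumption~5]{zerolock}. The main
difficulty of decoupled training is thus excluded by hypothesis.
\item \textbf{Unknown Optimality:} The bound loses a logarithmic factor against
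BP, and no lower bound indicates what is possible once stability fails.
\end{itemize}

\begin{question}
How fast can $\mathcal G_T$ decay when upstream updates are allowed to disturb
downstream objectives to first order?
\end{question}

Earlier approaches fall into two categories. (I) Simultaneous Updates.
Belilovsky et al.~\cite{dgl} assume that the distances between a module's input
distributions and their limit are summable. The analysis of LoPT~\cite{lopt}
treats two chunks and keeps the accumulated drift in its bound. Wu et
al.~\cite{wu} prove that Forward-Forward training converges up to an error
plateau, using a local Polyak--{\L}ojasiewicz inequality. The sum
in~\eqref{eq:metric} is also a local regret in the sense of Hazan et
al.~\cite{hazan}, and Hallak~\cite{hallak} bounds such regrets in games under a
path-length condition. These results restrict the drift or leave an error term
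that need not vanish. (II) Sequential Updates. Greedy layer-wise
training~\cite{bengio} finishes one chunk before starting the next. Combined
with the analysis of Ghadimi and Lan~\cite{gl}, it reaches squared gradient
$\cO(\eps^2)$ in $\cO(\eps^{-4})$ iterations. The waiting chunks may have large
gradients throughout, so this yields only
$\mathcal G_T=\cO(\eps^{-4}/T+\eps^2)$, which is at best $\cO(T^{-1/3})$.

Three questions therefore remain:
\begin{itemize}
\item[Q1] What rate is achievable without stability, and how does it depend on $K$?
\item[Q2] Can the same algorithm match the rate of BP whenever stability holds?
\item[Q3] Can any algorithm do better?
\end{itemize}

Our answers are as follows:
\begin{itemize}
\item \textbf{Convergence without Stability (Q1):} Guarded ZeroLock has
$\mathcal G_T=\cO(T^{-b_K})$, with $b_K$ as in Table~\ref{tab}. A second tuning
of its schedule gives $\cO(K^{8/5}T^{-2/5})$ with a constant independent of $K$.
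\item \textbf{Adaptation to Stability (Q2):} Without being told that stability
holds, the algorithm attains $\cO(1/\sqrt T)$ when it does
(Theorem~\ref{thm:upper}).
\item \textbf{Optimality (Q3):} For every $K$, every randomized algorithm has
$\mathcal G_T=\Omega(T^{-b_K})$ on some instance (Theorem~\ref{thm:lower}).
For $K=1$ this is the exponent of Arjevani et al.~\cite{arjevani}. To our
knowledge, both the upper and the lower bound are new for every $K\ge2$.
\end{itemize}

\begin{table}[h]
\centering
\caption{Optimal exponents: $\mathcal G_T=\Theta(T^{-b})$.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
Number of chunks $K$ & 1 & 2 & 3 & 4 & 5 & $\to\infty$\\
\midrule
With stability & $1/2$ & $1/2$ & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
Without stability ($b_K$) & $1/2$ & $4/9$ & $5/12$ & $11/27$ & $29/72$ & $2/5$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:alg} gives the algorithm and the upper bounds,
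Section~\ref{sec:hard} gives the lower bound, and Section~\ref{sec:conc}
discusses what remains open.

\section{Guarded ZeroLock Algorithm and Analysis}\label{sec:alg}

\subsection{Guarded ZeroLock Algorithm}
\textbf{Local Objectives:} Let $\omega=(\omega_1,\dots,\omega_K)$ collect the
chunk parameters, each ranging over a Euclidean space. Chunk $k$ has an
objective $F_k(\omega_{<k},\omega_k)$ and a local gradient
$g_k=\nabla_{\omega_k}F_k$. Write $g=(g_1,\dots,g_K)$. The analysis
in~\cite{zerolock} concerns $F_k=\E\,D_{\rm KL}(p_k\|p_k^*)$, where $p_k$ is the
readout of chunk $k$, $p_y$ is the label distribution, and
$p_k^*\propto p_y^\alpha p_{k-1}^{1-\alpha}$. In this notation,
\[
\cR_t(\omega)=\sum_{k=1}^KF_k(\omega^t_{<k},\omega_k),\qquad
\nabla\cR_t(\omega^t)=g(\omega^t).
\]
An \emph{iteration} passes one mini-batch through the model at $\omega^t$ and
produces an estimate $\hat g^t$ of $g(\omega^t)$. The following assumptions are
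made for every $k$.

\begin{assumption}[Boundedness]\label{a1}
$0\le F_k\le\Delta$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a2}
$g_k$ is $L$-Lipschitz in $\omega$.
\end{assumption}
\begin{assumption}[Lipschitz Coupling]\label{a3}
$F_k$ is $G$-Lipschitz in $\omega_{<k}$.
\end{assumption}
\begin{assumption}[Sampling]\label{a4}
Given the past, $\hat g^t_k$ has mean $g_k(\omega^t)$ and variance at most
$\sigma^2$. The errors of different chunks may be dependent.
\end{assumption}

Assumption~\ref{a1} comes from the architecture of ZeroLock. Its frozen head
acts on normalized states, so the logits are bounded. The KL objective is then
bounded once the labels are smoothed, which is needed for it to be finite.
Assumptions~\ref{a2}--\ref{a4} are the counterparts of the smoothness,
Lipschitz and sampling assumptions of~\cite{zerolock}, with one addition: we
ask $g_k$ to be Lipschitz in the upstream parameters too. This holds whenever
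$F_k$ is smooth in all parameters, as is usually assumed for BP. Applying the
descent inequality to the step $-g_k/L$ gives
\begin{equation}\label{eq:gb}
\|g_k\|^2\le2L\Delta .
\end{equation}

\textbf{ZeroLock and Stability:} A \emph{ZeroLock iteration} sets
$\omega^{t+1}=\omega^t-\eta_t\hat g^t$, where
$\eta_t=\eta_0/\sqrt{t+\gamma}\le1/L$ and $\gamma>0$. We say that
\emph{stability} holds if every ZeroLock iteration satisfies
\begin{equation}\label{eq:stab}
\cR_{t+1}(\omega^{t+1})-\cR_t(\omega^{t+1})\le C_{\rm ref}\|\omega^{t+1}-\omega^t\|^2 .
\end{equation}
This is the inequality through which the stability assumption is used
in~\cite[Lemma~4]{zerolock}. We assume it only in Theorem~\ref{thm:upper}(ii).

\textbf{Exponents:} Define
\begin{equation}\label{eq:q}
q_0=3,\qquad q_1=4,\qquad q_m=6-\frac6{q_{m-2}+1},\qquad b_m=\frac2{q_m}.
\end{equation}
Then $b_m=1/3+b_{m-2}/6$. Since $b_0>b_1>b_2$, the sequence $b_m$ decreases to
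$2/5$. Hence $4\le q_m<5$ and $q_m\le q_{m-1}+1$ for all $m\ge1$.

\textbf{Nested Schedule:} We use two mutually recursive procedures with an
accuracy $\eps\in(0,1]$. The procedure $\Solve(k,\eps)$ calls
$\Run(j,\eps,\eps^{-2})$ for $j=k,\dots,K$ in order, and does nothing if $k>K$.
For a real number $n\ge1/\eps$, the procedure $\Run(k,\eps,n)$ uses a coarser
accuracy $\delta\in[\eps,1]$ and repeats the following:
\begin{itemize}
\item[S1] Toss: Return with probability $1/(n+1)$.
\item[S2] Refresh: Suppose $k<K$ and the number of steps of chunk $k$ so far in
this call is a multiple of $h=\lceil\delta/\eps\rceil$, including zero. Then
call $\Run(k+1,\delta,1/\delta)$, followed by $\Solve(k+2,\delta)$.
\item[S3] Step: Average $\hat g_k$ over $\lceil\eps^{-2}\rceil$ iterations at
fixed parameters, and subtract $1/L$ times this average from $\omega_k$.
\end{itemize}
Throughout, $m=K-k+1$ is the number of chunks from $k$ onward. Unless stated
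otherwise,
\begin{equation}\label{eq:delta}
\delta=\eps^{3/(q_{m-2}+1)},\quad\text{so that}\quad
\delta^{-q_{m-2}}=\delta\eps^{-3}\quad\text{and}\quad
\delta^2\eps^{-4}=\eps^{2-q_m}.
\end{equation}
A refresh treats the later chunks in two ways. Chunk $k+1$ has seen only a
small upstream movement, so a short run suffices for it. That run may move it a
constant distance, so the remaining chunks are solved anew.

\textbf{Guard:} Divide time into epochs $\{n-1,\dots,2n-2\}$ of lengths
$n=1,2,4,\dots$. Each epoch starts with ZeroLock iterations and keeps the
running sum of $\langle\hat g^{t-1},\hat g^t\rangle$ over consecutive iterations
of that epoch. If the sum exceeds $n^{1-b_K}$, the algorithm calls
$\Solve(1,n^{-1/q_K})$ and afterwards holds the parameters fixed. Any unfinished
call is abandoned when the epoch ends.

The running sum is Pflug's statistic~\cite{pflug,chee}, used here with a
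different threshold and purpose. Random stopping follows~\cite{gl}, and
geometric loop lengths follow Lei and Jordan~\cite{lei}. Letting dependent
variables adapt faster is the idea behind two-time-scale stochastic
approximation~\cite{borkar}.

\begin{remark}
No gradient crosses a chunk boundary. The guard needs one stored gradient per
chunk and one reported scalar per chunk and iteration. The nested schedule does
not depend on the data, so a shared seed can generate it. After a switch, only
one chunk moves at a time for the rest of the epoch. All iterations and all
chunks, moving or not, are counted in~\eqref{eq:metric}.
\end{remark}

\subsection{Theoretical Analysis: Chunk-Wise Cost}
In this subsection, $C$ denotes constants depending only on
$\Delta,L,G,\sigma$, whereas $\cO(\cdot)$ may also depend on $K$. Expectations
concerning a call are conditional on the history before it.

The \emph{duration} of a call is its expected number of iterations. The
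\emph{cost} of a call at chunk $k$ is the expected sum of
$\sum_{j\ge k}\|g_j(\omega^t)\|^2$ over these iterations. The \emph{energy} of
$\Run(k,\eps,n)$ is
\[
\En=\E\sum_{\text{steps of chunk }k}\big(\|g_k\|^2+\eps^2\big),
\]
with $g_k$ evaluated before each step. The expected number of steps is $n$, so
$\En\ge n\eps^2\ge\eps$.

\begin{lemma}[Single Run]\label{lem:run}
Let $v$ range over the increments of $\omega_k$ in $\Run(k,\eps,n)$. Then
\begin{align}
&\En\le2L\,\E[F_k({\rm start})-F_k({\rm end})]+(1+\sigma^2)n\eps^2,\label{eq:r1}\\
&\E\|g_k({\rm end})\|^2\le\En/n,\label{eq:r2}\\
&\E\textstyle\sum\|v\|^2\le C\En,\qquad\E\sum\|v\|\le C\En/\eps.\label{eq:r3}
\end{align}
\end{lemma}
\begin{proof}
A refresh changes neither $F_k$ nor $g_k$. The average in S3 has variance at
most $\sigma^2\eps^2$. By smoothness, a step therefore lowers $F_k$ by at least
$(\|g_k\|^2-\sigma^2\eps^2)/(2L)$ in conditional expectation. Summing
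gives~\eqref{eq:r1}. At every toss, continuing is $n$ times as likely as
returning. Hence $n\E\|g_k({\rm end})\|^2=\E\sum_{\rm steps}\|g_k\|^2$, which
gives~\eqref{eq:r2}. Finally, $\|v\|^2$ has conditional mean at most
$(\|g_k\|^2+\sigma^2\eps^2)/L^2$, and $\|v\|\le(\|v\|^2+\eps^2)/(2\eps)$. This
gives~\eqref{eq:r3}.
\end{proof}

Let $s_m(\eps)$ and $a_m(\eps)$ be the least numbers such that
$\Run(K-m+1,\eps,n)$ has duration at most $s_m(\eps)n$ and cost at most
$a_m(\eps)\En$, for every history and every $n\ge1/\eps$.

\begin{lemma}[Solve]\label{lem:solve}
$\Solve(k,\eps)$ has duration at most $D=\eps^{-2}\sum_{j=1}^ms_j(\eps)$ and
cost at most $C\sum_{j=1}^ma_j(\eps)+Cm\eps^2D$. It ends with
$\E\|g_j\|^2\le C\eps^2$ for every $j\ge k$.
\end{lemma}
\begin{proof}
By~\eqref{eq:r1} with $n=\eps^{-2}$, each of its $m$ runs has energy at most
$C$. By~\eqref{eq:r2}, the run of chunk $j$ ends with $\E\|g_j\|^2\le C\eps^2$.
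The later runs leave $g_j$ unchanged, and their conditional duration is at most
$D$. Thus each finished chunk adds at most $C\eps^2D$ to the costs of the runs.
\end{proof}

The next lemma is the core of the upper bound. It charges all the short runs of
chunk $k+1$ together to the distance traveled by chunk $k$.

\begin{lemma}[Cost Recursion]\label{lem:rec}
There is $C_*\ge2$, depending only on $\Delta,L,G,\sigma$, with the following
property. For $m\ge2$ and any choice of $\delta\in[\eps,1]$, put
$\tau=\delta^{-1}s_{m-1}(\delta)+\delta^{-2}\sum_{j=1}^{m-2}s_j(\delta)$. Then
\begin{align}
s_m(\eps)&\le2\eps^{-2}+2\tau\eps/\delta,\label{eq:srec}\\
a_m(\eps)&\le C_*\Big[\frac{m\delta^2}{\eps^4}+\frac{m\tau\delta}{\eps}
+\frac{a_{m-1}(\delta)}{\eps}+\frac1{\eps\delta}\sum_{j=1}^{m-2}a_j(\delta)\Big].
\label{eq:arec}
\end{align}
Moreover, $s_1(\eps),a_1(\eps)\le2\eps^{-2}$. If S2 is skipped altogether, then
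$s_m(\eps)\le2\eps^{-2}$ and $a_m(\eps)\le C_*m\eps^{-4}$.
\end{lemma}
\begin{proof}
The claims without refreshes follow from
$\lceil\eps^{-2}\rceil\le2\eps^{-2}$, \eqref{eq:gb} and $n\le\En/\eps^2$.
Otherwise, let $\rho$ be the number of refreshes made by this call. Since
$n\eps\ge1\ge\delta$,
\begin{equation}\label{eq:rho}
\E\rho\le1+n/h\le2n\eps/\delta\le2\En/(\eps\delta).
\end{equation}
Each refresh has conditional duration at most $\tau$, which
proves~\eqref{eq:srec}.

Call the run that opens a refresh a \emph{short run}, and let $\En'$ be the
expected total energy of the $\rho$ short runs. Between two of them, $F_{k+1}$
changes only through the increments $v$ of chunk $k$, each time by at most
$G\|v\|$. The decreases of $F_{k+1}$ during the short runs therefore sum to at
most $\Delta+G\sum\|v\|$. Apply~\eqref{eq:r1} to each short run, and
use~\eqref{eq:r3}, \eqref{eq:rho} and $\En\ge\eps$:
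\begin{equation}\label{eq:amort}
\En'\le2L\Big(\Delta+G\,\E\sum\|v\|\Big)+(1+\sigma^2)\delta\,\E\rho\le C\En/\eps .
\end{equation}
By~\eqref{eq:r2}, the values of $\|g_{k+1}\|^2$ at the ends of the short runs
have expected sum at most $\delta\En'$. Let $U$ be the expected sum, over
refreshes, of $\sum_{j>k}\|g_j\|^2$ at the end of the refresh. By
Lemma~\ref{lem:solve},
\[
U\le\delta\En'+Cm\delta^2\E\rho\le Cm\delta\En/\eps .
\]

\emph{Cost during the steps of chunk $k$.} Each refresh is followed by a block
of at most $h\le2\delta/\eps$ steps. Within the block, the squared displacement
of $\omega$ since the refresh is at most $h\sum_{\rm block}\|v\|^2$. By
Assumption~\ref{a2}, these iterations cost at most
\[
2\eps^{-2}\Big(\En+2hU+2mL^2h^2\,\E\sum\|v\|^2\Big)\le Cm\delta^2\eps^{-4}\En .
\]

\emph{Cost during the refreshes.} There are four contributions.
\begin{itemize}
\item Chunk $k$ contributes at most $\tau\En$, because each refresh is followed
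by a step with the same $g_k$.
\item During the short runs, the chunks after $k$ contribute at most
$a_{m-1}(\delta)\En'$.
\item During the calls $\Solve(k+2,\delta)$, chunk $k+1$ contributes at most
$\tau\delta\En'$.
\item During those calls, the chunks after $k+1$ contribute at most
$C\big(\sum_{j\le m-2}a_j(\delta)+m\delta^2\tau\big)\E\rho$, by
Lemma~\ref{lem:solve}.
\end{itemize}
Substituting~\eqref{eq:rho} and~\eqref{eq:amort}, and using $\delta\ge\eps$,
proves~\eqref{eq:arec}.
\end{proof}

\begin{proposition}[Nested Schedule]\label{prop:nested}
Let $\eps\in(0,1]$.
\begin{itemize}
\item[(i)] With the choice~\eqref{eq:delta}, $\Solve(1,\eps)$ has duration
$\cO(\eps^{-4})$ and cost $\cO(\eps^{2-q_K})$.
\item[(ii)] Put $\Lambda=\sqrt{2C_*K}$. Suppose every run at accuracy $\eps'$
uses $\delta=\sqrt{\Lambda\eps'}$ if $\eps'\le1/\Lambda$, and skips S2
otherwise. Then $\Solve(1,\eps)$ has duration at most $4K\eps^{-4}$ and cost at
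most $CK^{5/2}\eps^{-3}$.
\end{itemize}
In both cases it ends with $\E\|g\|^2\le CK\eps^2$.
\end{proposition}
\begin{proof}
(i) We show by induction on $m$ that $s_m(\eps)=\cO(\eps^{-2})$ and
$a_m(\eps)=\cO(\eps^{2-q_m})$. The case $m=1$ is in Lemma~\ref{lem:rec}. The
induction hypothesis gives $\tau=\cO(\delta^{-3})$ for $m=2$, and
$\tau=\cO(\delta^{-4})$ for $m\ge3$. In both cases
$\tau=\cO(\delta^{-q_{m-2}})=\cO(\delta\eps^{-3})$. Hence
$s_m(\eps)=\cO(\eps^{-2})$, and the first two terms of~\eqref{eq:arec} are
$\cO(\delta^2\eps^{-4})$. Since $q_{m-1}\le q_{m-2}+1$, the last two terms are
$\cO(\delta^{1-q_{m-2}}/\eps)=\cO(\delta^2\eps^{-4})$. By~\eqref{eq:delta}, this
closes the induction.

(ii) We show by induction that $s_m(\eps)\le4\eps^{-2}$ and
$a_m(\eps)\le A\eps^{-3}$, where $A=4C_*K\Lambda$. If $m=1$ or $\eps>1/\Lambda$,
this follows from the last part of Lemma~\ref{lem:rec}. Otherwise,
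$\tau\le4K\delta^{-4}=4K\Lambda^{-2}\eps^{-2}\le\eps^{-2}$. Thus
$s_m(\eps)\le4\eps^{-2}$ and
\[
a_m(\eps)\le C_*\big(K\Lambda+K+KA/\Lambda^2\big)\eps^{-3}\le A\eps^{-3}.
\]

In both cases, Lemma~\ref{lem:solve} now gives the claims.
\end{proof}

The nested schedule thus needs the same order of iterations as sequential
training. Its gain is in the accumulated cost, whose bound falls from
$\eps^{-4}$ to below $\eps^{-3}$.

\subsection{Theoretical Analysis: Convergence Rate}
From here on, $\cO(\cdot)$ may also depend on $\eta_0$ and $\gamma$, and on
$C_{\rm ref}$ when stability is assumed. Fix an epoch of length $n$, condition
on the history before it, and number its iterations $1,\dots,n$. Let $g^i$ be
the exact local gradient at iteration $i$, and put
\[
S_i=\sum_{l=2}^i\langle\hat g^{l-1},\hat g^l\rangle,\qquad
Y_i=\sum_{l=1}^i\|g^l\|^2 .
\]

\begin{lemma}[Guard Accuracy]\label{lem:guard}
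If the whole epoch uses ZeroLock iterations, then $Z=\max_{i\le n}|S_i-Y_i|$
satisfies $\E Z=\cO(\sqrt n)$.
\end{lemma}
\begin{proof}
With $e^l=\hat g^l-g^l$,
\[
S_i-Y_i=-\|g^i\|^2+\sum_{l=1}^{i-1}\langle e^l,g^l\rangle
+\sum_{l=2}^i\langle\hat g^{l-1},e^l\rangle
+\sum_{l=2}^i\langle\hat g^{l-1},g^l-g^{l-1}\rangle .
\]
The first term is bounded by~\eqref{eq:gb}. The next two are martingales whose
increments have bounded second moments. By Doob's inequality, their maximal
absolute values have mean $\cO(\sqrt n)$. Step sizes in the epoch are
$\cO(n^{-1/2})$, so each term of the last sum is
$\cO(n^{-1/2})\|\hat g^{l-1}\|^2$ in absolute value. These terms also have total
mean $\cO(\sqrt n)$.
\end{proof}

\begin{theorem}[Convergence]\label{thm:upper}
Under Assumptions~\ref{a1}--\ref{a4}, the following hold for all $T\ge1$.
\begin{itemize}
\item[(i)] Guarded ZeroLock has $\mathcal G_T=\cO(T^{-b_K})$.
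\item[(ii)] Under stability, both Guarded ZeroLock and unmodified ZeroLock have
$\mathcal G_T=\cO(1/\sqrt T)$.
\item[(iii)] Given $T$, call $\Solve(1,\eps)$ with
$\eps=\min\{1,(K^{3/2}/T)^{1/5}\}$ and the tuning of
Proposition~\ref{prop:nested}(ii), and then hold the parameters. This gives
$\mathcal G_T\le CK^{8/5}T^{-2/5}$, where $C$ depends only on
$\Delta,L,G,\sigma$.
\end{itemize}
\end{theorem}
\begin{proof}
Couple an epoch with its unguarded continuation, and put
$H=n^{1-b_K}\ge\sqrt n$. Let $\nu$ be the first $i$ with $S_i>H$, or $n$ if
there is none. A switch implies $H<Y_\nu+Z$, so
\[
H\Pr({\rm switch})\le\E Y_\nu+\E Z .
\]
Given a switch, Proposition~\ref{prop:nested}(i) with $\eps=n^{-1/q_K}$ bounds
the expected remaining cost by $\cO(\eps^{2-q_K}+n\eps^2)=\cO(H)$. Abandoning
the call only removes nonnegative terms. The expected sum of $\|g\|^2$ over the
epoch is therefore
\begin{equation}\label{eq:epoch}
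\cO(\E Y_\nu+\sqrt n).
\end{equation}

(i) Since $S_{\nu-1}\le H$, we have $Y_\nu\le H+Z+2KL\Delta$.
So~\eqref{eq:epoch} is $\cO(n^{1-b_K})$. The epochs that begin before time $T$
have dyadic lengths $n\le T$, and summing over them gives $\cO(T^{1-b_K})$.

(ii) Smoothness, \eqref{eq:gb} and~\eqref{eq:stab} show that a ZeroLock
iteration satisfies
\[
\E[\cR_{t+1}(\omega^{t+1})\mid{\rm past}]
\le\cR_t(\omega^t)-\tfrac{\eta_t}2\|g(\omega^t)\|^2+\cO(\eta_t^2).
\]
Within the epoch, $\sum\eta_t^2=\cO(1)$ and $1/\eta_t=\cO(\sqrt n)$. Also,
$0\le\cR_t\le K\Delta$. Summing up to the stopping time $\nu$ gives
$\E Y_\nu=\cO(\sqrt n)$, and we conclude from~\eqref{eq:epoch} as before. For
unmodified ZeroLock, take $\nu=n$.

(iii) If $T\ge K^{3/2}$, substitute $\eps$ into
$\mathcal G_T\le CK^{5/2}\eps^{-3}/T+CK\eps^2$. Otherwise
$K\le K^{8/5}T^{-2/5}$, and~\eqref{eq:gb} suffices.
\end{proof}

For unmodified ZeroLock, part (ii) is the standard way of using a bounded
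objective to remove a logarithm, and it needs smoothness only in each chunk's
own parameters. The substance of Theorem~\ref{thm:upper} is that one algorithm
satisfies both (i) and (ii).

\section{Hard Instance Design}\label{sec:hard}
We now allow any algorithm that chooses $\omega^t$ as a measurable function of
a random seed and of $\hat g^0,\dots,\hat g^{t-1}$. It may jump anywhere and
update all chunks at once. As in~\eqref{eq:metric}, it pays $\|g(\omega^t)\|^2$
for every query. The dimensions of the instance may depend on $T$.

\subsection{Design Overview}
The instance has three components.
\textbf{(I) Lock Chain.} Chunk 1 has a gradient of order at least $\eps$ until
it has opened about $\eps^{-2}$ locks in order. Each lock takes about
$\eps^{-2}$ queries, and a scalar pointer must be near the lock during them.
\textbf{(II) Amplifier.} Chunk 2 has a gradient of size $\delta$ unless it
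follows the pointer, magnified by about $1/\delta$.
\textbf{(III) Fresh Copies.} Every unit of movement of chunk 2 activates a new
hard instance for the other $K-2$ chunks. This produces the two-step
recursion~\eqref{eq:q}.

Chains that reveal one hidden direction at a time, with signs arranged to
prevent cancellation, are due to Carmon et al.~\cite{carmon}. Slowing the
revelation by a Bernoulli variable is due to Arjevani et al.~\cite{arjevani}.
We build on both ideas. We add the pointer, which dictates where the algorithm
spends its time, and periodic locks, which keep the objective bounded under
arbitrary queries.

\subsection{Design Details}
\subsubsection{Lock Chain}
Fix integers $N\ge40$ and $d\ge1$. Lock $i\in\{1,\dots,N\}$ has a variable
$x_i\in\mathbb R^d$ and a secret $\vartheta_i\in[0,2\pi)^d$. The secrets are
independent and uniform. Fix a smooth nondecreasing function $\Gamma$ that
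equals $0$ on $(-\infty,2/5]$ and $1$ on $[9/20,\infty)$. With
$c_{il}=\cos(\sqrt d\,x_{il}-\vartheta_{il})$, define
\[
\Phi_i=\frac1d\sum_{l=1}^dc_{il},\qquad
w_i^\pm=\frac1d\sum_{l=1}^d\Big(\frac{1\pm c_{il}}2\Big)^2,
\]
\[
\theta_i=\Gamma(w_i^+)+\Gamma(w_i^-),\qquad
\chi_i=\Gamma(w_i^+)-\Gamma(w_i^-).
\]
Set $\theta_0=1$ and $\theta_{N+1}=0$. Lock $i$ is \emph{closed} if both
$w_i^\pm<2/5$. In that case $\theta_i=\chi_i=0$ on a neighborhood. For fixed
$x_i$, each $w_i^\pm$ averages independent $[0,1]$-valued variables of mean
$3/8$. Hoeffding's inequality gives
\begin{equation}\label{eq:guess}
\Pr(\text{lock $i$ is not closed at }x_i)\le2e^{-d/800}.
\end{equation}
Direct computation gives $w_i^++w_i^-=1-\|\nabla\Phi_i\|^2/2$. If $\theta_i<1$,
then both $w_i^\pm<9/20$. Therefore
\begin{equation}\label{eq:slope}
\theta_i<1\quad\Longrightarrow\quad\|\nabla\Phi_i\|^2\ge1/5 .
\end{equation}

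The pointer is a variable $u\in\mathbb R$. Fix a smooth $\varphi\ge0$, supported
in $[-1,1]$, with $\sum_{a\in\Z}\varphi(u-a)=1$. Put
\[
I_i(u)=\int_0^u\sum_{a\in\Z}(-1)^a\varphi(s-i-aN)\,ds .
\]
The bumps in this integral are disjoint, have unit mass and alternate in sign,
so $|I_i|\le1$. Fix a smooth $B:[0,\infty)\to[0,1]$ with $|B'|\le3$ that equals
$1$ on $[0,1]$ and $0$ on $[3/2,\infty)$. Put $B_i(u)=B(\dist(u,i+N\Z))$. With
$\kappa=1/256$, define $\Psi=P+\kappa Q$, where
\[
P(u,x)=\sum_{i=1}^N\big[(1-2\theta_i)I_i(u)+3\chi_i\big],\qquad
Q(u,x)=\sum_{i=1}^NB_i(u)(\theta_{i-1}+\theta_i+\theta_{i+1})\Phi_i .
\]

\begin{lemma}[Chain Properties]\label{lem:chain}
For an absolute constant $C$, we have $|\Psi|\le CN$, $\|\nabla P\|^2\le CN$,
$\|\nabla Q\|\le C$ and $\|\nabla^2\Psi\|_{\rm op}\le C$. If lock $N$ is closed,
then $\|\nabla\Psi\|\ge c_0\triangleq\kappa/9$.
\end{lemma}
\begin{proof}
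The functions $\Phi_i$ and $w_i^\pm$ have gradient entries $\cO(d^{-1/2})$ and
bounded diagonal Hessians. Hence $\Phi_i,\theta_i,\chi_i$ have values,
gradients and Hessians bounded independently of $d$. For fixed $u$, the Hessian
of $P$ in $x$ is block diagonal. At any $u$, at most two summands of $P$ have a
nonzero derivative involving $u$, and at most three summands of $Q$ contribute.
This proves the upper bounds. It also gives $|\partial_uQ|\le3\cdot3\cdot6$, so
$\kappa|\partial_uQ|\le1/4$.

Now view $\Psi$ as a function of $u$ and the $c_{il}$. Since $w_i^+$ increases
and $w_i^-$ decreases with $c_{il}\in[-1,1]$, we have
$\partial\chi_i/\partial c_{il}\ge|\partial\theta_i/\partial c_{il}|$. The
coefficient of $\theta_i$ in $\Psi$ has absolute value at most $2+3\kappa\le3$.
Thus
\[
\partial\Psi/\partial c_{il}\ge
\kappa B_i(u)(\theta_{i-1}+\theta_i+\theta_{i+1})/d\ge0 .
\]
Applying the chain rule in each coordinate yields
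\begin{equation}\label{eq:nocancel}
\|\nabla_{x_i}\Psi\|\ge
\kappa B_i(u)(\theta_{i-1}+\theta_i+\theta_{i+1})\|\nabla\Phi_i\| .
\end{equation}

Suppose lock $N$ is closed, and write $u\in aN+[i,i+1]$ with $a\in\Z$ and
$0\le i<N$. For some $\mu\in[0,1]$,
\[
\partial_uP=(-1)^a\big[\mu(1-2\theta_i)+(1-\mu)(1-2\theta_{i+1})\big].
\]
For $i=0$, this uses $-(1-2\theta_N)=-1=1-2\theta_0$. If
$\theta_i,\theta_{i+1}$ are both at least $1$, or both at most $1/4$, then
$|\partial_uP|\ge1/2$ and so $|\partial_u\Psi|\ge1/4$. Otherwise,
$\theta_i+\theta_{i+1}>1/4$ and some $j\in\{i,i+1\}$ has $\theta_j<1$. Then
$j\ge1$ and $B_j(u)=1$. By~\eqref{eq:slope} and~\eqref{eq:nocancel},
$\|\nabla_{x_j}\Psi\|\ge\kappa/(4\sqrt5)\ge c_0$.
\end{proof}

Given $\eps\in(0,1]$, put $p=1/\lceil\eps^{-2}\rceil$. Chunk 1 is defined by
\begin{equation}\label{eq:first}
\omega_1=\eps\,(u,x),\qquad F_1=\eps^2\Psi(u,x),\qquad
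\hat g_1=\eps\Big(\nabla P+\frac{\kappa\xi}p\nabla Q\Big),
\end{equation}
where $\xi\sim{\rm Bernoulli}(p)$ is drawn afresh after each query. For $K=1$,
take $N=40/p$. This completes that instance.

\subsubsection{Amplifier and Fresh Copies}
For $K\ge2$, put $\delta=\eps^{3/(q_{K-2}+1)}$ and
\[
(K',J,\ell)=\begin{cases}
(1,\ 1,\ 40\lceil1/\eps\rceil),&K=2,\\
(K-2,\ \lceil1/\delta\rceil,\ 40\lceil\delta/\eps\rceil),&K\ge3.
\end{cases}
\]
Define the integers $M=J\lceil1/\eps\rceil$, $N=M\ell$ and $\tau=\ell/(8p)$.
Write $\asymp$ for equality up to absolute constant factors.
By~\eqref{eq:delta}, in both cases
\begin{equation}\label{eq:sizes}
N\asymp\eps^{-2},\qquad\eps\ell J\ge1,\qquad\tau\asymp\delta^{-q_{K'}},\qquad
M\tau\delta^2\asymp\eps^{2-q_K}.
\end{equation}
Let $z=u/\ell$. For $j=1,\dots,M$, a query is in \emph{window $j$} if
$\dist(z,j+M\Z)\le1/8$. The windows are disjoint.

For $K\ge3$, chunk 2 is the amplifier. It has a scalar parameter $y$, exact
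gradients, and objective
\[
F_2=\delta\,W(y-z).
\]
Here $W$ is a smoothed triangle wave: $W(0)=0$, $W'(s+J)=-W'(s)$, $|W'|\le1$,
$|W''|\le10$, and $|W'(s)|=1$ whenever $\dist(s,J\Z)\ge1/8$. It has period $2J$,
so $|W|\le J$. For $K=2$ there is no amplifier.

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on
$[1/3,\infty)$. Define the gates
\[
\lambda_j=\psi\big(\dist(z,j+M\Z)/J\big)\;\psi\big(\dist(y,j+J\Z)\big),
\]
omitting the second factor if $K=2$. They have two properties.
\begin{itemize}
\item[(G1)] At most one gate is nonzero at any point. Indeed,
$\lambda_j\lambda_{j'}>0$ forces $j\equiv j'\pmod J$ and
$\dist(j-j',M\Z)<2J/3$. Since $J$ divides $M$, this gives $j=j'$.
\item[(G2)] In window $j$, either $\lambda_j=1$, or else $K\ge3$ and
$|g_2|=\delta$. Indeed, the first factor is $1$ there. If $K\ge3$ and
$|g_2|<\delta$, then $\dist(y-z,J\Z)<1/8$, and hence $\dist(y,j+J\Z)\le1/4$.
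\end{itemize}

Take $M$ independent copies of the random $K'$-chunk instance with accuracy
$\delta$, marked by superscripts $(j)$. For $1\le k\le K'$, the parameter of
chunk $K-K'+k$ is $(\omega_k^{(j)})_{j\le M}$, and its objective is
\[
F_{K-K'+k}=\sum_{j=1}^M\lambda_j\,F_k^{(j)}(\omega^{(j)}).
\]
If $\lambda_j>0$, the oracle draws $\zeta\sim{\rm Bernoulli}(\lambda_j^2)$. If
$\zeta=1$, it \emph{forwards} the query to copy $j$ and returns
$\hat g^{(j)}/\lambda_j$ in that copy's coordinates. All other reply coordinates
of these chunks are zero. A weakly activated copy is thus cheap to query but
rarely answers.

\subsection{Theoretical Analysis: Lower Bound}
Call an instance \emph{$C$-regular} if $|F_k|\le C$, Assumptions~\ref{a2}
and~\ref{a3} hold with $L=G=C$, and the oracle is unbiased with
$\E\|\hat g_k\|^2\le C^2$. In particular, $\|g_k\|\le C$.

\begin{lemma}[Regularity]\label{lem:reg}
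The $K$-chunk instance is $C_K$-regular, with $C_K$ depending only on $K$.
\end{lemma}
\begin{proof}
For chunk 1, use Lemma~\ref{lem:chain} and $N\asymp1/p\asymp\eps^{-2}$. In
particular, $\E\|\hat g_1\|^2\le C\eps^2(N+1/p)$ is bounded.

For the amplifier, $|F_2|\le\delta J\le2$, and $z$ is $(1/\delta)$-Lipschitz in
$\omega_1$ because $\eps\ell\ge\delta$. Hence $F_2$ and $g_2=\delta W'(y-z)$
have bounded Lipschitz constants.

The gates have bounded Lipschitz constants because $\eps\ell J\ge1$. By
induction, each $\lambda_jF_k^{(j)}$ and $\lambda_jg_k^{(j)}$ is bounded and has
the required Lipschitz property. By (G1), one index $j$ matters at any point,
and at most two matter when two points are compared. So the bounds do not depend
on $M$. Finally, the reply has mean $\lambda_jg_k^{(j)}$ and second moment
$\E\|\hat g_k^{(j)}\|^2$ when gate $j$ is nonzero.
\end{proof}

An algorithm decides adaptively how many queries each copy receives. The
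induction must therefore allow random stopping.

\begin{proposition}[Cost until Stopping]\label{prop:lower}
For every $K\ge1$ there is $c_K>0$ with the following property. Given
$\eps\in(0,1]$, $T\ge1$ and $\beta>0$, the lock dimensions can be chosen so that
every randomized algorithm that adaptively stops after $n\le T$ queries satisfies
\begin{equation}\label{eq:stop}
\E\sum_{t<n}\|g(\omega^t)\|^2\ge c_K\,\eps^2\,\E\min\{n,\eps^{-q_K}\}-\beta .
\end{equation}
The expectation includes the randomness of the instance.
\end{proposition}
\begin{proof}
We use induction on $K$. Choose $d$ with $2NT^2e^{-d/800}\le\beta/2$. For
$K\ge2$, choose the copies to satisfy~\eqref{eq:stop} with parameters $\delta$,
$T$ and $\beta/(2M)$. Below, $c>0$ denotes constants depending only on $K$.

\emph{Progress of chunk 1.} Put $r_0=0$. Let $r_{t+1}=r_t+1$ if $r_t<N$,
$\xi_t=1$ and $\dist(u^t,r_t+1+N\Z)<2$. Otherwise let $r_{t+1}=r_t$. Call query
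$t$ \emph{lucky} if some lock $i>r_t$ is not closed at it.

Consider a modified oracle that, at query $t$, replaces $\theta_i$ and $\chi_i$
by zero in $P$ and $Q$ for all $i>r_t$. Couple it with the true oracle. The two
runs agree up to and including the choice of the first lucky query. In the
modified oracle, a secret of index above $r_t$ appears only in the term
$B_{r_t+1}(u)\theta_{r_t}\Phi_{r_t+1}$ of $Q$. This term affects the reply only
if the counter increases. The other chunks do not involve the secrets of
chunk 1. Thus reply $t$ uses no $\vartheta_i$ with $i>r_{t+1}$.

It follows that, in the modified run, the event $\{t<n,\ r_t<i\}$ and the query
$x^t$ on this event are determined by randomness independent of $\vartheta_i$.
By~\eqref{eq:guess} and a union bound over $t$ and $i$, a lucky query occurs
with probability at most $2NTe^{-d/800}$, in either run.

Return to the true run. Let $n_0$ count the queries $t<n$ with $r_t<N$, and let
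$\mathcal A=\{r_n=N\}$. At each such query that is not lucky, lock $N$ is
closed. Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:top}
\E\sum_{t<n}\|g_1(\omega^t)\|^2\ge c_0^2\eps^2\,\E n_0-\beta/2 .
\end{equation}
Since $n=n_0$ outside $\mathcal A$,
\begin{equation}\label{eq:split}
\E\min\{n,\eps^{-q_K}\}\le\E n_0+\eps^{-q_K}\Pr(\mathcal A).
\end{equation}
On $\mathcal A$, at least $N$ of these $n_0$ queries have $\xi_t=1$. Each
$\xi_t$ is drawn after its query, so $N\Pr(\mathcal A)\le p\,\E n_0$. For $K=1$
we have $N/p\ge\eps^{-4}$, so~\eqref{eq:top} and~\eqref{eq:split} prove the
claim. Now let $K\ge2$.

\emph{Time spent in each window.} Let $t_j$ count the queries in window $j$.
There are $\ell/4-3\ge\ell/8=p\tau$ locks $i$ with
$\dist(i,j\ell+N\Z)\le\ell/8-2$. The counter can reach such an $i$ only at a
query in window $j$ with $\xi_t=1$. Let $X_j$ count the queries with $\xi_t=1$
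among the first $\min\{t_j,\tau\}$ queries in the window. On $\mathcal A$,
either $t_j\ge\tau$ or $X_j\ge p\tau$. Hence
\[
p\tau\mathbf 1_{\mathcal A}\le p\min\{t_j,\tau\}+X_j .
\]
Since $\E X_j=p\,\E\min\{t_j,\tau\}$, we obtain
\begin{equation}\label{eq:dwell}
\E\min\{t_j,\tau\}\ge\tfrac12\tau\Pr(\mathcal A).
\end{equation}

\emph{Cost of each window.} Let $n_j$ count the queries forwarded to copy $j$.
These queries form a randomized algorithm for that copy, with adaptive stopping
and $n_j\le T$. Indeed, the rest of the instance and all other coins are
independent of the copy and can be simulated internally. A query is forwarded
with conditional probability $\lambda_j^2$. By the induction hypothesis,
\[
\E\sum_{t<n}\lambda_j^2\|g^{(j)}\|^2
=\E\sum_{t\text{ forwarded to }j}\|g^{(j)}\|^2
\ge c_{K'}\delta^2\,\E\min\{n_j,\delta^{-q_{K'}}\}-\frac\beta{2M}.
\]
Summed over $j$, the left side is the total cost of the last $K'$ chunks. By
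(G2), every query in window $j$ is either forwarded to copy $j$ or costs
$\delta^2$ in the amplifier. Using~\eqref{eq:sizes} and~\eqref{eq:dwell},
\[
\E\sum_{t<n}\sum_{k\ge2}\|g_k(\omega^t)\|^2
\ge c\,\delta^2\sum_{j=1}^M\E\min\{t_j,\tau\}-\frac\beta2
\ge c\,\eps^{2-q_K}\Pr(\mathcal A)-\frac\beta2 .
\]
Adding~\eqref{eq:top} and applying~\eqref{eq:split} proves~\eqref{eq:stop}.
\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
Fix $K\ge1$ and $\Delta,L,G,\sigma>0$. There is $c>0$ such that, for every
$T\ge1$ and every randomized algorithm, some instance satisfying
Assumptions~\ref{a1}--\ref{a4} has $\mathcal G_T\ge c\,T^{-b_K}$. Moreover, some
instance that also satisfies stability has $\mathcal G_T\ge c/\sqrt T$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:lower} with $\eps=T^{-1/q_K}$, $n=T$ and
$\beta=c_KT\eps^2/2$. Averaged over the instance,
$\mathcal G_T\ge c_KT^{-b_K}/2$, so some realization satisfies this bound. By
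Lemma~\ref{lem:reg}, replacing $F_k$ by $\mu(F_k+C_K)$ and $\hat g$ by
$\mu\hat g$ meets the assumptions, for a small $\mu>0$ independent of $T$. This
rescaling gives the algorithm no new information and multiplies the bound by
$\mu^2$. For the second claim, use the one-chunk instance and set
$F_2=\dots=F_K=0$. Then $\cR_t$ does not depend on $t$, so~\eqref{eq:stab} holds.
\end{proof}

Theorem~\ref{thm:lower} shows that both rates of Guarded ZeroLock are optimal
up to factors independent of $T$. Already for two chunks, no choice of step
sizes, momentum or exchange of local gradients can give $\tilde\cO(1/\sqrt T)$
from Assumptions~\ref{a1}--\ref{a4} alone.

\section{Conclusion}\label{sec:conc}
Without stability, the optimal rate of the time-averaged squared local gradient
is $\Theta(T^{-b_K})$, and $b_K$ decreases from $1/2$ to $2/5$ as chunks are
added. Guarded ZeroLock attains this rate, and it attains $\Theta(1/\sqrt T)$
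under stability. As in~\cite{zerolock}, these statements concern the local
objectives rather than the end-to-end loss. The lower bound is a worst-case
statement over the class defined by our assumptions, and we do not claim that a
particular transformer realizes it. One open problem is the exact exponent when
every $F_k$ has a Lipschitz gradient in all parameters jointly. Our two-chunk
instance has this property, so the answer is $4/9$ for $K=2$. The amplifier does
not have it uniformly, and for $K\ge3$ our results place the answer between
$b_K$ and $4/9$.

\section{Use of AI Disclosure}
This paper and its proofs were produced by an AI system. The proofs have not
been machine-checked, and no experiments were run.

\end{document}
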